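# Hyperplane-Based Hierarchical Clustering: Short Proofs of the Approximation Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main approximation guarantees of Rajagopalan et al. (2021) for hierarchical clustering by random hyperplanes. One application of Jensen's inequality replaces their separate optimizations over triangles and yields the same constants. For their unconditional Euclidean guarantee, which has the longest proof, we add a rank estimate. This also improves the approximation ratio from $\frac13+\frac1{31d^3}$ to $\frac13+\frac1{9\sqrt{d+2}}$, under a weaker condition on the number of points.

## 1. Introduction

Hierarchical clustering (HC) organizes a dataset as the leaves of a tree, in which similar items should stay together for as long as possible. For points in $\mathbb R^d$, a simple method is to split the data by a random hyperplane and recurse. Rajagopalan, Vitale, Vainstein, Citovsky, Procopiuc and Gentile (2021), cited below as [R+], showed that such trees can be maintained over a data stream and approximate four HC objectives. They studied two instances: the **Random Cut Tree (RCT)** of Guha et al. (2016), and their own **Uniform Radial Random Hyperplane (URRH)** algorithm.

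Their main theorem is a table of eight guarantees (Theorem 4.6 for RCT, Theorem 5.2 for URRH, and Theorem B.20 in general). Two of the eight need an assumption on the data. Their Theorem 5.3 shows that, even without it, URRH beats the trivial ratio $1/3$ for the MW Revenue.

**Contributions.** We prove all of these statements without assuming any result of [R+].

(i) We derive the eight guarantees from the probability that a side of a triangle is cut, together with one convexity inequality (Lemma 4.3). Each case then takes at most a few lines, and no derivatives are computed.

(ii) We prove a stronger form of the unconditional guarantee (Theorem 5.2 below). The proof in [R+] minimizes a ratio over triangles of fixed perimeter, bounds the circumradius through Carathéodory's theorem, divides triplets into good and bad ones at a tuned threshold, and checks signs of polynomials of degree up to eight. We need none of these steps. Lemma 4.3 shows that a triplet with best weight $m$ earns at least $(m+m^2)/3$, and a matrix of rank at most $d+2$ shows that $m^2$ cannot be too small on average.

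**Related work.** The objective-based study of HC began with Dasgupta (2016), followed by Moseley & Wang (2017) and Cohen-Addad et al. (2019).

*Metric-based weights.* Charikar et al. (2019) analyzed random cuts of Euclidean data one triplet at a time, as do [R+] and we. The cut probabilities in Lemma 3.1 are due to [R+]. So is the observation that isosceles triangles are extremal, which they verify separately for different weights. What we add is a common reason for it. Vainstein et al. (2021) and Azar & Vainstein (2023) give approximation schemes for metric instances using different, offline algorithms. We know of no other proof of the guarantees considered here.

*Techniques.* The conditioning argument in Lemma 3.1 is familiar from random tessellations (Nagel & Weiss, 2005) and from Guha et al. (2016). The inequality $(\operatorname{tr}M)^2\le\operatorname{rank}(M)\operatorname{tr}(M^2)$ is a standard tool for equilateral sets (see Swanepoel, 2004, Section 6.2). The matrix to which we apply it appears, with its rank bound, in Polyanskii (2017, proof of Corollary 4). We prove both facts where they are used.

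## 2. Preliminaries and basic notation

The input is a list $X=(x_1,\dots,x_n)$ of $n\ge3$ points of $\mathbb R^d$, possibly with repetitions. It comes with distances $d_{i,j}$, diameter $D=\max_{i,j}d_{i,j}$, and similarities $w_{i,j}\ge0$. For a binary tree $T$ on $X$, let $|T_{i,j}|$ count the leaves below the lowest common ancestor of $x_i$ and $x_j$. Table 1 lists the objectives, and $\mathrm{Opt}$ denotes the best value over all binary trees.

| Name | Objective |
|---|---|
| MW Revenue ($\mathrm{Rev}_S$) | $\max\sum_{i<j}w_{i,j}(n-\lvert T_{i,j}\rvert)$ |
| CKMM Revenue | $\max\sum_{i<j}d_{i,j}\lvert T_{i,j}\rvert$ |
| Dasgupta Cost | $\min\sum_{i<j}w_{i,j}\lvert T_{i,j}\rvert$ |
| MW Cost | $\min\sum_{i<j}d_{i,j}(n-\lvert T_{i,j}\rvert)$ |

*Table 1: The four objectives.*

View a triplet $t$ of items as a triangle. The first node of $T$ that splits $t$ *cuts* two of its sides and *keeps* the third. Item $k$ lies outside $T_{i,j}$ exactly when the side $ij$ of $\{i,j,k\}$ is kept. Hence, for any pair weights $\rho$,

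$$
\begin{aligned}
\sum_{i<j}\rho_{i,j}(n-|T_{i,j}|)&=\sum_t(\text{weight of the kept side of }t),\\
\sum_{i<j}\rho_{i,j}|T_{i,j}|&=2\sum_{i<j}\rho_{i,j}+\sum_t(\text{total weight of the cut sides of }t).
\end{aligned}\tag{1}
$$

For the triplet under discussion, we denote the side lengths by $a\le b\le c$ and write

$$
s=\frac{a+b+c}2,\qquad h=\frac{b+c}2=s-\frac a2,\qquad L=\text{length of the kept side}.
$$

The triangle inequality says that $c\le s$.

## 3. Hyperplane-based hierarchical clustering

Let $\mu$ be a measure on the hyperplanes of $\mathbb R^d$, and let $d_\mu(x,y)$ be the measure of those separating $x$ from $y$. Call $\mu$ *admissible* if $0<d_\mu(x,y)<\infty$ for $x\ne y$, and the hyperplanes through any given point form a null set. Then $d_\mu$ is a metric, since almost every hyperplane separating $x$ from $z$ separates $y$ from one of them. From now on, $d_{i,j}=d_\mu(x_i,x_j)$.

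On a cluster $C$, algorithm $A_\mu$ draws a hyperplane from $\mu$ conditioned on splitting $C$, and recurses on both parts. A cluster consisting of copies of one point gets an arbitrary binary tree. The streaming version produces the same distribution (Appendix A), so every guarantee below applies to it too.

- **RCT** picks a coordinate with probability proportional to the range of $C$ in that coordinate, and then a uniform threshold in this range. This is $A_\mu$ when $\mu$ is the sum, over coordinates, of Lebesgue measure on thresholds. Here $d_\mu(x,y)=\|x-y\|_1$.
- **URRH** encloses $C$ in a ball, picks a uniform unit vector $u$, and picks $v$ uniformly among the values for which $\{x:x\cdot u=v\}$ meets the ball. It repeats this until $C$ is split. The range of $v$ has the same length for every $u$, so this is $A_\mu$ when $\mu$ is uniform in $u$ and Lebesgue in $v$. By rotation invariance, $d_\mu(x,y)=\mathbb E_u|u\cdot(x-y)|$ is a constant multiple of $\|x-y\|_2$. We rescale $\mu$ to make the constant $1$.

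The next lemma is all we use about the algorithm.

**Lemma 3.1.** *In a triplet with $s>0$, algorithm $A_\mu$ cuts a side of length $\ell$ with probability $\ell/s$.*

*Proof.* The first hyperplane to split the triplet has law $\mu$ conditioned on splitting the triplet. Indeed, this holds given that the root hyperplane splits it. Otherwise the triplet passes to a smaller cluster, and we apply induction.

Almost every hyperplane splitting the triplet cuts exactly two sides, so these hyperplanes have measure $(a+b+c)/2=s$. Those cutting the given side have measure $\ell$. □

In particular, if $a=0$ then $L=0$ almost surely.

## 4. Random Cut Tree approximation

We state the theorem for every admissible measure. RCT is the case of $\ell_1$ distances. The first two guarantees use Assumption 4.4 of [R+], which reads as follows in our notation.

**Assumption 4.1.** The average of $s$ over all triplets is at most $D$.

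For kernel similarities, define

$$
F_\gamma(\delta)=\min_{0\le\tau\le1}\frac{2-\tau+2\tau\,\delta^{1-\tau^\gamma}}{2+\tau}.
$$

| Case | Objective | Weights | Ratio $\alpha$ |
|---|---|---|---|
| 1 | MW Revenue | $D-d_{i,j}$ | $\sqrt3-1\approx0.73$ |
| 2 | Dasgupta Cost | $D-d_{i,j}$ | $2$ |
| 3 | CKMM Revenue | $d_{i,j}$ | $2\sqrt6-4\approx0.90$ |
| 4 | MW Cost | $d_{i,j}$ | $2$ |
| 5 | MW Revenue | $1/d_{i,j}$ | $4\sqrt6-9\approx0.80$ |
| 6 | Dasgupta Cost | $1/d_{i,j}$ | $3/2$ |
| 7 | MW Revenue | $\exp(-(d_{i,j}/\lambda)^2)$ | $F_2(\delta)$ |
| 8 | MW Revenue | $\exp(-d_{i,j}/\lambda)$ | $F_1(\delta)$ |

*Table 2: Approximation ratios. Cases 1 and 2 require Assumption 4.1. In cases 5 and 6 the points are distinct. In cases 7 and 8, $\lambda>0$ and all weights are at least $\delta\in(0,1]$.*

**Theorem 4.2.** *Let $\mu$ be admissible. In each case of Table 2, the expected objective value of $A_\mu(X)$ is at least $\alpha\,\mathrm{Opt}$ for a revenue, and at most $\alpha\,\mathrm{Opt}$ for a cost.*

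These are exactly the guarantees of [R+]. The decimals in their table are roundings of the constants above (see their Theorems B.5, B.9 and B.13). The curves in their Figure 2 are $F_1$ and $F_2$: in the final minimizations of their Sections B.2.6 and B.2.7, take $\tau$ to be the ratio of the shortest side to the longest.

The key step is that both longer sides of a triangle may be replaced by their mean.

**Lemma 4.3.** *Let $f$ be a function on $(0,\infty)$ such that $u\mapsto f(\sqrt u)$ is convex and nonincreasing. For every triplet with $a>0$,*

$$
\mathbb E f(L)\ \ge\ \Big(1-\frac as\Big)f(a)+\frac as\,f(h).\tag{2}
$$

*In particular,*

$$
\mathbb E L\ \le\ 2a-\frac{3a^2}{2s}.\tag{3}
$$

*Proof.* Fix a shortest side, and let $B$ be the event that it is cut, so that $\mathbb P(B)=a/s$. Write $b=h-e$ and $c=h+e$. By Lemma 3.1, given $B$, these two sides are kept with probabilities $\frac{s-b}a=\frac12+\frac ea$ and $\frac{s-c}a=\frac12-\frac ea$. Since $a\le h$,

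$$
\mathbb E[L^2\mid B]=h^2+e^2-\frac{4he^2}a\le h^2.
$$

Jensen's inequality and monotonicity give $\mathbb E[f(L)\mid B]\ge f(h)$, which proves (2). For (3), take $f(x)=-x$ and substitute $h=s-a/2$. □

*Proof of Theorem 4.2.* In each case, (1) writes the objective as $K+\sum_t g_t$. Here $K\ge0$ does not depend on the tree, and each $g_t\ge0$ takes its best value when the shortest side of $t$ is kept. It suffices to compare $\mathbb E g_t$ with this best value, because adding $K$ only moves a ratio towards $1$. Triplets with $a=0$ attain their best value almost surely, so assume $a>0$.

*Cases 2 and 4.* In case 4 the triplet term is $L$. In case 2 it is $2(D-s)+L$, and Assumption 4.1 lets us put $\sum_t2(D-s)\ge0$ into $K$. So $g_t=L$ in both cases, and (3) gives $\mathbb EL\le2a$.

*Case 1.* The term is $D-L=(D-s)+(s-L)$. Put $\sum_t(D-s)\ge0$ into $K$, leaving $g_t=s-L$. By (3) and the AM–GM inequality,

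$$
s-\mathbb EL\ \ge\ \frac{3(s-a)^2+s^2}{2s}-(s-a)\ \ge\ (\sqrt3-1)(s-a).
$$

*Case 3.* Here $g_t=2s-L$. By (3) and AM–GM,

$$
2s-\mathbb EL\ \ge\ \frac{3(2s-a)^2+8s^2}{2s}-4(2s-a)\ \ge\ (2\sqrt6-4)(2s-a).
$$

*Case 5.* Here $g_t=1/L$. Apply (2) with $f(x)=1/x$, substitute $a=2(s-h)$, and use AM–GM:

$$
a\,\mathbb E\frac1L\ \ge\ 1-\frac as+\frac{a^2}{sh}\ =\ \frac{6h}s+\frac{4s}h-9\ \ge\ 4\sqrt6-9.
$$

*Case 6.* A side of length $\ell$ costs $1/\ell$ with probability $\ell/s$. Hence $\mathbb Eg_t=3/s$, while the best value is $1/b+1/c\ge2/s$.

*Cases 7 and 8.* Here $g_t=f(L)$, with $f(x)=\exp(-(x/\lambda)^\gamma)$ and $\gamma\in\{1,2\}$. The function $f(\sqrt u)$ is decreasing, and it is convex as the exponential of a convex function. Put $\tau=a/h\le1$, so that $a/s=2\tau/(2+\tau)$. Since $f(h)\ge f(c)\ge\delta$, we have $f(h)/f(a)=f(h)^{1-\tau^\gamma}\ge\delta^{1-\tau^\gamma}$. Thus (2) gives $\mathbb Ef(L)\ge F_\gamma(\delta)f(a)$. □

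## 5. Uniform radial random hyperplane approximation

Applying Theorem 4.2 to the measure of URRH gives Theorem 5.2 of [R+].

**Corollary 5.1.** *URRH satisfies all the guarantees of Table 2 with $\ell_2$ distances.*

We now drop Assumption 4.1 from case 1. Write $z_+=\max\{z,0\}$.

**Theorem 5.2.** *For any $d\ge1$ and any $n\ge3$ points of $\mathbb R^d$, with $w_{i,j}=D-\|x_i-x_j\|_2$,*

$$
\mathbb E[\mathrm{Rev}_S(\mathrm{URRH}(X))]\ \ge\ \left(\frac13+\frac16\sqrt{\frac{(n-d-2)_+}{(n-1)(d+2)}}\,\right)\mathrm{Opt}.
$$

*In particular, the ratio exceeds $\frac13$ when $n\ge d+3$, and is at least $\frac13+\frac1{9\sqrt{d+2}}$ when $n\ge2d+3$.*

Theorem 5.3 of [R+] asserts, for $d\ge4$, a ratio above $\frac13$ when $n>\frac{605}{116}d$, and a ratio of at least $\frac13+\frac1{31d^3}$ when $n\ge(9+\frac{38}{d-3.98})d$. Either condition implies $n\ge2d+3$, and $9\sqrt{d+2}<31d^3$. So Theorem 5.2 contains both assertions.

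*Proof.* If $D=0$, all revenues vanish. Otherwise rescale so that $D=1$. Let $m=1-a$ be the largest weight in a triplet. Since $2s\le2+a\le3$, inequality (3) gives

$$
\mathbb E[1-L]\ \ge\ 1-2a+\frac{3a^2}{2+a}\ =\ \frac{(1-a)(2-a)}{2+a}\ \ge\ \frac{m+m^2}3.
$$

This also holds when $a=0$, as then $L=0$. Let $\sigma$ be the root mean square of $m$ over all triplets. The mean of $m$ is at most $\sigma$, so $\sum_tm^2\ge\sigma\sum_tm$. Also $\sum_tm\ge\mathrm{Opt}$ by (1). Summing over triplets therefore gives

$$
\mathbb E[\mathrm{Rev}_S(\mathrm{URRH}(X))]\ \ge\ \frac{1+\sigma}3\,\mathrm{Opt}.\tag{4}
$$

To bound $\sigma$, consider the symmetric $n\times n$ matrix

$$
M_{i,j}=1-\|x_i-x_j\|_2^2=(1-\|x_i\|_2^2)-\|x_j\|_2^2+2\,x_i\cdot x_j.
$$

The three terms on the right have ranks at most $1$, $1$ and $d$, so $M$ has at most $d+2$ nonzero eigenvalues. Its diagonal entries are $1$, and the others satisfy $0\le M_{i,j}=w_{i,j}(1+d_{i,j})\le2w_{i,j}$. The mean of $w_{i,j}^2$ over pairs is at most $\sigma^2$, because a uniform side of a uniform triplet is a uniform pair. By Cauchy–Schwarz on the nonzero eigenvalues,

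$$
n^2=(\operatorname{tr}M)^2\le(d+2)\sum_{i,j}M_{i,j}^2\le(d+2)\big(n+4n(n-1)\sigma^2\big).
$$

Thus $\sigma^2\ge\frac{n-d-2}{4(n-1)(d+2)}$, and (4) gives the main bound. The last claim follows because $\frac{n-d-2}{n-1}\ge\frac12$ for $n\ge2d+3$, and $6\sqrt2<9$. □

## 6. Conclusions

The tabulated guarantees for hyperplane-based HC follow from the cut probability $\ell/s$ and one convexity inequality. The unconditional Euclidean guarantee needs only one more fact, that squared distances form a matrix of low rank. This gives an advantage of order $d^{-1/2}$ over the ratio $1/3$. We do not claim that this order is optimal.

## References

Azar, Y. and Vainstein, D. Multi layer peeling for linear arrangement and hierarchical clustering. arXiv:2305.01367, 2023.

Charikar, M., Chatziafratis, V., Niazadeh, R., and Yaroslavtsev, G. Hierarchical clustering for Euclidean data. In *AISTATS*, PMLR 89, pp. 2721–2730, 2019.

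Cohen-Addad, V., Kanade, V., Mallmann-Trenn, F., and Mathieu, C. Hierarchical clustering: Objective functions and algorithms. *J. ACM*, 66(4), 2019.

Dasgupta, S. A cost function for similarity-based hierarchical clustering. In *STOC*, pp. 118–127, 2016.

Guha, S., Mishra, N., Roy, G., and Schrijvers, O. Robust random cut forest based anomaly detection on streams. In *ICML*, PMLR 48, pp. 2712–2721, 2016.

Moseley, B. and Wang, J. Approximation bounds for hierarchical clustering: Average linkage, bisecting k-means, and local search. In *NeurIPS*, 2017.

Nagel, W. and Weiss, V. Crack STIT tessellations: Characterization of stationary random tessellations stable with respect to iteration. *Advances in Applied Probability*, 37(4):859–883, 2005.

Polyanskii, A. On almost-equidistant sets. arXiv:1707.00295, 2017.

[R+] Rajagopalan, A., Vitale, F., Vainstein, D., Citovsky, G., Procopiuc, C. M., and Gentile, C. Hierarchical clustering of data streams: Scalable algorithms and approximation guarantees. In *ICML*, PMLR 139, pp. 8799–8809, 2021.

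Swanepoel, K. J. Equilateral sets in finite-dimensional normed spaces. arXiv:math/0406264, 2004.

Vainstein, D., Chatziafratis, V., Citovsky, G., Rajagopalan, A., Mahdian, M., and Azar, Y. Hierarchical clustering via sketches and hierarchical correlation clustering. arXiv:2101.10639, 2021.

## A. Supplementary material for Section 3

For completeness, we show that the streaming and batch trees have the same law. This is Theorem 3.1 of [R+], and the argument in this appendix is theirs.

Store each hyperplane at its node, and treat copies of a point as a single leaf. To insert a new point $x$ into a tree $T$ on $C\neq\emptyset$, draw $H$ from $\mu$ conditioned on splitting $C\cup\{x\}$. If $H$ does not split $C$, create a root storing $H$, with subtrees $T$ and $x$. Otherwise discard $H$, and insert $x$ recursively on its side of the stored root hyperplane $H_0$.

**Proposition A.1.** *If $T$ is distributed as $A_\mu(C)$, the new tree is distributed as $A_\mu(C\cup\{x\})$.*

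*Proof.* We use induction on $|C|$, the case $|C|=1$ being immediate. The hyperplane $H_0$ is independent of $H$, and has the law of $H$ conditioned on splitting $C$. Substituting $H_0$ for $H$ on that event preserves the law of $H$, so the new root has the required distribution. Given the new root, its subtrees are independent outputs of $A_\mu$ on the two sides. This is immediate if the root separates $x$ from $C$, and follows from the induction hypothesis otherwise. □
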